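# List-Decodable Linear Regression without Certificates of Anti-Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

In list-decodable linear regression, only an $\alpha$ fraction of the input equations are genuine, and the goal is a short list containing the true regressor. Karmalkar, Klivans and Kothari identified anti-concentration of the inliers as the information-theoretic condition for this task. Their efficient algorithm and its successors also need a sum-of-squares *certificate* of anti-concentration.

We remove this requirement at quasi-polynomial cost. Our algorithm needs certificates only for upper bounds on moments. Under plain anti-concentration, it returns $4/\alpha$ candidates from polynomially many samples in time $\exp(\mathrm{polylog}\,d)$. It applies to anti-concentrated mixtures and truncations of subgaussian, log-concave and Poincaré distributions, with no symmetry or independence assumption.

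The main ingredient is a theorem about polynomial equations. If a system of constant degree is represented by matrices of bounded operator norm, then *all* of its well-conditioned real zeros in a bounded ball can be listed in quasi-polynomial time. The rest of the zero set may be arbitrary. There can be $d^{\Omega(\log d)}$ such zeros, so this is optimal up to the power of the logarithm.

## 1 Introduction

We study linear regression when most of the training set is chosen by an adversary. The regressor is then not unique, and one asks for a short list of candidates.

Karmalkar, Klivans and Kothari [KKK19] and Raghavendra and Yau [RY19] gave the first efficient algorithms. The former also showed that a list of size $O(1/\alpha)$ exists when the inliers put little mass on every hyperplane, and need not exist otherwise. Both algorithms require a low-degree sum-of-squares (SoS) proof of this anti-concentration property. Such proofs were supplied for light-tailed, spherically symmetric distributions, and [KKK19] asked for a broader family. The same requirement appears in later work on subspace recovery and covariance estimation [BK21, IK22]. Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan [BKR+24] went beyond spherical symmetry in quasi-polynomial time, assuming strictly sub-exponential tails and almost $k$-wise independence.

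Upper bounds on moments are much better understood. They are certifiable for all Poincaré [KS17], subgaussian [DHPT24] and log-concave [Sto26] distributions. As [KKK19] observe, moment bounds cannot suffice for list decoding, since they do not imply anti-concentration. This leaves a basic question.

> Once the moments are certified, is it enough for anti-concentration to be *true*?

We show that it is, in quasi-polynomial time, when the moment certificates are two-sided up to polylogarithmic factors.

**List decoding by enumeration.** The SoS approach turns a proof that solutions are nearly unique into an algorithm. We instead enumerate every stable solution of a polynomial estimating equation. Anti-concentration enters only in the analysis of a final greedy step, where it needs no certificate.

### 1.1 Our Results

We use the model of [KKK19].

**Model 1.1.** Let $\|\ell^*\|\le1$. A sample from $\mathrm{Lin}_D(\alpha,\ell^*)$ consists of $n$ pairs $(x_i,y_i)$. A set $\mathcal I$ of $\alpha n$ inliers is drawn i.i.d. with $x\sim D$ and $y=\langle x,\ell^*\rangle+\xi$, where $\xi$ is independent of $x$ and $|\xi|\le\zeta$. The remaining pairs are arbitrary and may depend on the inliers.

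Write $m_j(v)=\mathbb E_{x\sim D}\langle x,v\rangle^j$.

**Definition 1.2.** $D$ is *$(\delta,p)$-anti-concentrated* if $\Pr[|\langle x,v\rangle|\le\delta]\le p$ for all unit $v$. It is *$C$-certifiably sub-exponential* if
$$\|v\|^j\big((Cj)^j\|v\|^j-m_j(v)\big)$$
is a sum of squares for every even $j\ge2$.

The usual moment certificate is a matrix representing $m_j$ whose largest eigenvalue is small. Our running time depends on a two-sided analogue.

**Definition 1.3 (Spectral size).** For a polynomial map $G:\mathbb R^d\to\mathbb R^q$, let $\|G\|_{\rm sp}$ be the minimum of $\sum_{a,b}\|M_{ab}\|$ over all representations
$$G(v)=\sum_{a,b\ge0}(I_q\otimes v^{\otimes a})^\top M_{ab}\,v^{\otimes b}.$$
Here $\|M_{ab}\|$ is the operator norm.

**Theorem 1.4 (List-decodable regression).** For all $C\ge1$ and $\alpha,\eta,\delta\in(0,1)$, there are $K\in\mathbb N$, $\zeta_0>0$ and an algorithm with the following guarantee. Let $D$ be $C$-certifiably sub-exponential with $\mathbb E\,xx^\top\succeq I$. Let $B\ge1$ bound $\|m_j\|_{\rm sp}$ for all $j\le K$.

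Given $B$ and a sample of size $n=\Theta(d^K)$ from $\mathrm{Lin}_D(\alpha,\ell^*)$ with $\zeta\le\zeta_0$, the algorithm runs in time $\exp(O((B\log d)^c))$. It outputs lists $L_0\supseteq L$ with $|L|\le4/\alpha$. With probability at least $0.99$:

1. $L_0$ contains a vector within distance $\eta$ of $\ell^*$.
2. If $D$ is $(\delta,\alpha/10)$-anti-concentrated, so does $L$.

The exponent $c$ is absolute. The hidden constants depend on $C,\alpha,\eta,\delta$.

**Distributions with small spectral size.** Call a distribution *$C$-basic* if its mean has norm at most $C$ and it is one of the following:

- subgaussian with parameter $C$;
- Poincaré with constant $C^2$;
- log-concave with covariance at most $C^2I$.

**Corollary 1.5.** Fix $C,\alpha,\eta,\delta$. Let $D$ be $(\delta,\alpha/10)$-anti-concentrated, with density at most $C$ relative to an arbitrary mixture of $C$-basic distributions. For noise below a positive constant, list-decodable regression with error $\eta$ and list size $4/\alpha$ takes $d^{O(1)}$ samples and $\exp((\log d)^{O(1)})$ time.

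The mixture may have infinitely many components, and none of them needs to be anti-concentrated.

**Listing well-conditioned zeros.** Theorem 1.4 follows from a result with no distributional content. Call $u$ a *$\gamma$-regular zero* of $G$ if $G(u)=0$ and $\|\mathrm DG(u)w\|\ge\gamma\|w\|$ for all $w$.

**Theorem 1.6 (Listing zeros).** Fix $k$. There is an algorithm that takes $\gamma,\eta\in(0,1)$ and a map $G:\mathbb R^d\to\mathbb R^q$ of degree at most $k$ with $\|G\|_{\rm sp}\le1$, and runs in time
$$q^{O(1)}\exp\!\Big(O_k\big((\log d/(\gamma\eta))^{c}\big)\Big).$$
With probability at least $0.999$, its output list contains a point within $\eta$ of every $\gamma$-regular zero of norm at most $2$.

Bézout's theorem gives only an exponential bound on the number of these zeros. Without regularity, finding a zero includes the best separable state problem with perfect completeness, for which [BKS17] give an $\exp(\tilde O(\sqrt d))$-time approximation algorithm.

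**Theorem 1.7 (Lower bound).** For every power of two $d$, some quadratic map with $\|G\|_{\rm sp}\le1$ has $d^{\Omega(\log d)}$ unit zeros that are $\frac14$-regular and pairwise at distance at least $\frac34$.

**Remark 1.8 (Limitations).** We do not obtain polynomial time for regression, and Theorem 1.7 does not rule it out. We do not know whether certifiability alone forces $B\le\mathrm{polylog}\,d$. Our dependence on $\alpha$ and $\eta$ is far worse than in [KKK19]. On the narrower class it covers, [BKR+24] is faster and allows any condition number.

## 2 Overview of the Technique

**From regression to a regular zero.** We first reweight the sample so that its moments are certified and most inliers keep their weight. This adapts the "maximally uniform" weights of [KKK19]. Now consider the equation
$$\mathbb E\big[\psi(\langle x,\ell\rangle-y)\,x\big]=0,$$
where $\psi$ is linear near the origin and vanishes beyond a scale $\rho$. By pigeonhole, at some scale almost no residuals have size comparable to $\rho$. At that scale the equation has a regular zero near $\ell^*$. Light tails let us replace $\psi$ by a polynomial.

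**Why there are few regular zeros.** View $u^{\otimes t}$ as $t$ copies of a quantum state. A general unknown state cannot be cloned from few copies. A regular zero nearly can be, because the equations detect faulty copies. States that can be cloned can be told apart, and only about $d^t$ states can be told apart in dimension $d^t$. This picture is inspired by quantum state restoration [FGH+10], but our algorithm is classical linear algebra.

**Counting defects.** We turn $G$ into a positive semidefinite matrix $H$ on symmetric tensors. Such bosonic matrices were used for tensor PCA by Hastings [Has20]. Call a tensor factor orthogonal to $u$ a *defect*. Near a tensor power of $u$, we linearize $H$ as in Bogoliubov theory [LNSS15]. The Jacobian splits into a part that removes defects and a part that creates them.

The operator norm bound forces the second part to have bounded *Frobenius* norm. It therefore matters in only a few directions, and every defect in another direction costs energy. So the low-energy space near $u$ has small dimension.

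**Gluing and rounding.** We know nothing about $H$ far from $u$, where there may be huge families of singular zeros. To discount them, we repeatedly append a block of factors and divide by the number of low-energy ways to do so. Lieb's trace inequality makes this division valid for non-commuting matrices. The result is one density matrix that has large overlap with a tensor power of every regular zero. Random Gaussian contractions, as in [BKS15, MSS16], then recover the zeros.

## 3 Preliminaries

We describe algorithms in exact arithmetic. All inequalities used have slack, so a number of bits polynomial in the running time suffices.

### 3.1 Spectral size

**Lemma 3.1.** Spectral size is a norm that is computable by semidefinite programming. It is additive over homogeneous parts and submultiplicative on scalar polynomials. If $f$ is a scalar form of degree $j$, then:

1. $\|f\|_{\rm sp}$ is at most the Frobenius norm of its coefficient tensor.
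2. $\|f(Av+z)\|_{\rm sp}\le(\|A\|+\|z\|)^j\|f\|_{\rm sp}$ and $\|\nabla f\|_{\rm sp}\le j\|f\|_{\rm sp}$.
3. If $j$ is even and $\|f\|_{\rm sp}\le s$, then $\|v\|^j(s\|v\|^j-f)$ is a sum of squares.

*Proof.* The opening claims and item 1 follow from the definition, using tensor products of matrices for products of polynomials. For item 2, expand or differentiate one factor at a time. A differentiated factor becomes the output index, after transposing the matrix if needed.

For item 3, it suffices to treat one term $f=\langle v^{\otimes a},Mv^{\otimes b}\rangle$ with $\|M\|\le s$. Lagrange's identity shows that $s^2\|v\|^{2j}-f^2$ is a sum of squares. Adding $(s\|v\|^j-f)^2$ gives $2s\|v\|^j(s\|v\|^j-f)$. ∎

### 3.2 Symmetric tensors

Let $\mathcal S^j\subseteq(\mathbb R^d)^{\otimes j}$ be the symmetric tensors. An orthonormal basis $e_1,\dots,e_d$ gives an orthonormal basis $|n_1,\dots,n_d\rangle$ of $\mathcal S^j$, where $n_i$ counts the factors equal to $e_i$.

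Define $a_i\psi=\sqrt j\,(e_i^\top\otimes I)\psi$ for $\psi\in\mathcal S^j$. This operator lowers $n_i$ by one and multiplies by $\sqrt{n_i}$. With $a_i^*$ its adjoint, $a_ia_l^*-a_l^*a_i=\delta_{il}$.

For a matrix $X$, write $Xa\,\psi=(\sum_lX_{il}a_l\psi)_i$, and define $Xa^*\psi$ likewise. The commutation rule gives
$$\|Xa^*\psi\|^2=\|Xa\,\psi\|^2+\|X\|_F^2\|\psi\|^2. \tag{3.1}$$

For $M:(\mathbb R^d)^{\otimes r}\to\mathbb R^q\otimes(\mathbb R^d)^{\otimes s}$, put
$$\widehat M=\sum_{i,I,J}M_{(i,I),J}\;e_i\otimes a_I^*a_J,$$
where $a_J$ is the product over the tuple $J$. On $\mathcal S^j$, this operator applies $M\otimes I$, symmetrizes, and multiplies by $\sqrt{j!\,(j-r+s)!}/(j-r)!$. It is therefore independent of the basis, and
$$\big\|\widehat M|_{\mathcal S^j}\big\|\le(j+s)^{(r+s)/2}\|M\|. \tag{3.2}$$

### 3.3 Two facts

**Fact 3.2** ([Lie73]). For positive definite $X,Q,Z$,
$$\operatorname{tr}e^{\ln X+\ln Q-\ln Z}\le\int_0^\infty\operatorname{tr}\big[X(Z+s)^{-1}Q(Z+s)^{-1}\big]\,ds.$$

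**Fact 3.3** ([SV14]). If $b\ge\ln(1/\varepsilon)\ge1$, an explicit polynomial of degree $O(\sqrt{b\ln(1/\varepsilon)})$ approximates $e^{-x}$ within $\varepsilon$ on $[0,b]$.

## 4 Algorithm for Listing Regular Zeros

We first treat a homogeneous version. Let $d\ge3$ and
$$G(v)=(I_q\otimes v^{\otimes k})^\top Mv^{\otimes k},\qquad\|M\|\le1.$$
For the analysis, fix a unit vector $u$ such that
$$G(u)=0,\qquad\|\mathrm DG(u)w\|\ge\gamma\|w\|\quad\text{for all }w\perp u. \tag{4.1}$$

**Parameters.** Put $\varepsilon=\eta^2/24$, $\beta=8\ln d/\gamma^2$ and $\lambda=k\ln d/(\gamma\varepsilon)$. Choose a large absolute constant $c_1$, then a large $c_2$, and set
$$m=\lceil c_2\lambda^3\rceil,\qquad R=\lceil c_1k^4\beta m\ln d\rceil,\qquad N=100k^4(R+k)^2,$$
$$t=N-m,\qquad s=\lceil t\ln d/(\varepsilon m)\rceil,\qquad T=t+sm.$$
All of these are $\lambda^{O(1)}$. Fact 3.3 gives a polynomial $p$ with
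$$|p(x)-e^{-\beta x/2}|\le d^{-m/2}\ \text{ on }[0,16k^2R],\qquad m+2k\deg p\le R. \tag{4.2}$$
The second inequality holds because $\deg p=O(\sqrt{k^2\beta Rm\ln d})=O(R/(k\sqrt{c_1}))$.

> **Algorithm 1 (Sampling a zero).**
>
> **Given:** $M$, $\gamma$, $\eta$.
>
> **Output:** A random unit vector.
>
> **Operation:**
> 1. On $\mathcal S^N$, form $\mathcal G=N^{1/2-k}\widehat M$ and $H=\mathcal G^*\mathcal G$.
> 2. On $(\mathbb R^d)^{\otimes N}$, let $Q=p(H)^2+d^{-m}I$, with the first term extended by zero outside $\mathcal S^N$. Let $Z$ be the partial trace of $Q$ over its last $m$ factors.
> 3. Split $T$ factors into a window of $t$ factors and $s$ blocks of $m$ factors. Let $Q_l$ be $Q$ acting on the window and block $l$, and let $Z$ act on the window. Set $\Gamma=\exp\big(\sum_{l\le s}(\ln Q_l-\ln Z)\big)$ and $\varrho=\Gamma/\operatorname{tr}\Gamma$.
> 4. Draw a uniform $j\in\{0,\dots,T-1\}$ and independent standard Gaussians $g_1,\dots,g_j$. Contract the first $j$ factors of $\varrho$ with the matrices $g_ig_i^\top$, and trace out all factors after the $(j+1)$st. Output a top eigenvector of the resulting $d\times d$ matrix $A$.

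### 4.1 Defects cost energy

Choose the basis with $e_1=u$. The number of *defects* of a basis tensor is $n_2+\dots+n_d$. Let $\mathcal F_j\subseteq\mathcal S^N$ be the span of the basis tensors with at most $j$ defects.

Forgetting $n_1$ identifies $\mathcal S^N$ with the symmetric tensors over $u^\perp$ of order at most $N$. Write $b=(a_2,\dots,a_d)$ for the lowering operators on that space.

On $u^\perp$, write $\mathrm DG(u)=J_1+J_2$. Here $J_1$ comes from differentiating the $k$ factors to the right of $M$, and $J_2$ from those to the left. Clearly $\|J_1\|\le k$. Each of the $k$ terms of $J_2$ is a slice of the vector $Mu^{\otimes k}$, which has norm at most $1$. Hence
$$\|J_2\|_F\le k.$$

**Lemma 4.1 (Linearization).** Every unit $\psi\in\mathcal F_R$ satisfies $\|(\mathcal G-J_1b-J_2b^*)\psi\|\le1$. Consequently $\|\mathcal Gu^{\otimes N}\|\le2k$ and $\|\mathcal G\psi\|^2\le16k^2R$.

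*Proof.* Let $\nu=(R+k)/N$. Split $\mathcal G$ into $2^{2k}$ terms according to which of its $2k$ tensor indices equal $1$. On $\mathcal F_R$, each such index contributes a scalar in $[\sqrt{(1-\nu)N},\sqrt N]$ that depends only on the number of defects. Each term shifts that number by a fixed amount.

The term with every index equal to $1$ vanishes, because $G(u)=0$.

The terms with exactly one other index sum to $J_1b$ and $J_2b^*$, up to scalar factors in $[1-k\nu,1]$. By (3.1) and (3.2), both operators have norm at most $k\sqrt{R+1}$ on $\mathcal F_R$. Dropping the scalars therefore costs at most $2k^2\nu\sqrt N$.

A term with $j\ge2$ other indices has norm at most $\sqrt N\nu^{j/2}$, by (3.2). Since $2k\sqrt\nu\le\frac12$, these terms contribute at most
$$\sqrt N\sum_{j\ge2}(2k\sqrt\nu)^j\le8k^2\nu\sqrt N.$$

The total error is at most $10k^2\nu\sqrt N=1$. Since $u^{\otimes N}$ has no defects, (3.1) gives $\|\mathcal Gu^{\otimes N}\|\le k+1$. In general, $\|\mathcal G\psi\|\le2k\sqrt{R+1}+1\le4k\sqrt R$. ∎

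Let $H_R$ be the compression of $H$ to $\mathcal F_R$. The next lemma is the only use of regularity.

**Lemma 4.2 (Few low-energy states).** $\ln\operatorname{tr}e^{-\beta H_R}\le O\big(k^2\gamma^{-2}(\ln d+\ln^2R)\big)$.

*Proof.* By (4.1), $J_1+J_2$ has a left inverse $J^+$ of norm at most $1/\gamma$. Put $W=J^+J_2$, so that $\|W\|_F\le k/\gamma$. Then
$$b=J^+(J_1b+J_2b^*)-W(b^*-b).$$
Fix a unit $\psi\in\mathcal F_R$ and put $E=(\|\mathcal G\psi\|+1+k)/\gamma$. By Lemma 4.1 and (3.1), every matrix $X$ satisfies
$$\|Xb\,\psi\|\le\|X\|E+2\|XWb\,\psi\|. \tag{4.3}$$

Use the singular value decomposition to write $W=W_0+W_1$, with $\|W_1\|\le\frac14$ and $\operatorname{rank}W_0\le16k^2/\gamma^2$. Let $h=\lceil\log_2R\rceil$. Let $S$ be the span of the ranges of $W^jW_0$ for $0\le j<h$. Its dimension is $r\le16k^2h/\gamma^2$. Let $P$ project onto the orthogonal complement of $S$ in $u^\perp$.

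For $j<h$, we have $PW^{j+1}=PW^jW_1$. Thus $\|PW^j\|\le4^{-j}$ for $j\le h$. Applying (4.3) to $X=P,PW,\dots,PW^{h-1}$ gives
$$\|Pb\,\psi\|\le2E+2^{-h}\sqrt R\le(2\|\mathcal G\psi\|+5k)/\gamma.$$

Take a basis of $u^\perp$ adapted to $S$, and let $\mathcal N$ be the diagonal operator counting defects orthogonal to $S$. Then $\|Pb\,\psi\|^2=\langle\psi,\mathcal N\psi\rangle$. Squaring the last display gives
$$H_R\succeq\tfrac{\gamma^2}{8}\mathcal N-7k^2\quad\text{on }\mathcal F_R.$$

Each direction in $S$ holds at most $R$ defects. Each other direction contributes a geometric series with ratio $e^{-\beta\gamma^2/8}=1/d$. Therefore
$$\operatorname{tr}e^{-\beta H_R}\le e^{7k^2\beta}(R+1)^r(1-1/d)^{-(d-1)}\le e^{7k^2\beta+1}(R+1)^r.\qquad∎$$

The algorithm cannot form $H_R$, which depends on $u$. However, a low-degree polynomial in $H$ cannot create many defects. This use of polynomial filters follows work on area laws [AKLV13].

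**Lemma 4.3.** $\langle u^{\otimes N},(\ln Q)u^{\otimes N}\rangle-\ln\langle u^{\otimes t},Zu^{\otimes t}\rangle\ge-\varepsilon m$.

*Proof.* We have $p(x)^2+d^{-m}\ge\frac12e^{-\beta x}$ for all $x\ge0$. On $[0,16k^2R]$ this follows from (4.2), and beyond that interval $e^{-\beta x}\le d^{-m}$. By Lemma 4.1, the first term in the statement is at least $-\ln2-4k^2\beta$.

Let $\Pi$ project onto $\mathcal F_m$. The symmetrization of any tensor $u^{\otimes t}\otimes\phi$ lies in $\mathcal F_m$. Hence
$$\langle u^{\otimes t},Zu^{\otimes t}\rangle=\operatorname{tr}\big[Q\big((uu^\top)^{\otimes t}\otimes I\big)\big]\le1+\|p(H)\Pi\|_F^2.$$

The matrix $H$ changes the number of defects by at most $2k$. So (4.2) implies $p(H)\Pi=p(H_R)\Pi$. The spectrum of $H_R$ lies in $[0,16k^2R]$, and $\dim\mathcal F_m\le d^m$. It follows that
$$\|p(H)\Pi\|_F\le\|e^{-\beta H_R/2}\|_F+1.$$

By Lemma 4.2, the quantity in the statement is at least $-O(k^2\gamma^{-2}(\ln d+\ln^2R))$. This is at least $-O(\varepsilon\lambda^2\ln^2(c_2\lambda))$, which exceeds $-\varepsilon m$ for large $c_2$. ∎

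### 4.2 Gluing and rounding

The next step is related to the Markov entropy decomposition of [PH11].

**Lemma 4.4 (Gluing).** $\langle u^{\otimes T},\varrho\,u^{\otimes T}\rangle\ge e^{-2\varepsilon T}$.

*Proof.* Let $\Gamma_l$ be the analogue of $\Gamma$ on the window and the first $l$ blocks, with $\Gamma_0=I$. Apply Fact 3.2 with $X=\Gamma_{l-1}\otimes I$, and trace out block $l$. Only $Q_l$ acts on that block, so
$$\operatorname{tr}\Gamma_l\le\int_0^\infty\operatorname{tr}\big[\Gamma_{l-1}(Z+x)^{-1}Z(Z+x)^{-1}\big]\,dx=\operatorname{tr}\Gamma_{l-1}.$$
Thus $\operatorname{tr}\Gamma\le d^t\le e^{\varepsilon T}$.

Jensen's inequality gives $\ln\langle\phi,X\phi\rangle\ge\langle\phi,(\ln X)\phi\rangle$ for unit $\phi$ and $X\succ0$. Apply it to $\Gamma$ and to $Z$. With Lemma 4.3, this yields $\ln\langle u^{\otimes T},\Gamma u^{\otimes T}\rangle\ge-s\varepsilon m\ge-\varepsilon T$. ∎

**Lemma 4.5 (Rounding).** Algorithm 1 outputs a vector within $\eta$ of $\pm u$ with probability at least $\pi=e^{-O(T/\varepsilon)}$.

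*Proof.* Put $\Omega=\varepsilon I+(1-\varepsilon)uu^\top$ and $\omega_j=\operatorname{tr}[\varrho(\Omega^{\otimes j}\otimes I)]$. Then $\omega_0=1$, and $\omega_T\ge e^{-2\varepsilon T}$ by Lemma 4.4. So some $j<T$ has $\omega_{j+1}\ge(1-2\varepsilon)\omega_j$. Condition on choosing this $j$.

Let $\Pr'$ be the law under which each $g_i$ is shifted to have mean $\sqrt{1/\varepsilon-1}\,u$. Then $\mathbb E'g_ig_i^\top=\Omega/\varepsilon$. Put $X=\operatorname{tr}A$ and $Y=X-u^\top Au$. We have
$$\mathbb E'X=\omega_j/\varepsilon^j,\qquad(1-\varepsilon)\,\mathbb E'Y=(\omega_j-\omega_{j+1})/\varepsilon^j.$$
Thus $\mathbb E'Y\le3\varepsilon\,\mathbb E'X$. The event $\mathcal E=\{Y<6\varepsilon X\}$ therefore satisfies $\mathbb E'[X\mathbf 1_{\mathcal E}]\ge\frac12\mathbb E'X$.

A positive semidefinite quadratic form $F$ in a Gaussian vector of any mean satisfies $\mathbb EF^2\le3(\mathbb EF)^2$. Applying this to one $g_i$ at a time gives $\mathbb E'X^2\le3^j(\mathbb E'X)^2$. By Cauchy–Schwarz, $\Pr'[\mathcal E]\ge3^{-j}/4$.

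The likelihood ratio of $\Pr'$ to the standard law has second moment at most $e^{j/\varepsilon}$. A second use of Cauchy–Schwarz gives $\Pr[\mathcal E]\ge9^{-j}e^{-j/\varepsilon}/16$.

On $\mathcal E$, we have $u^\top Au\ge(1-6\varepsilon)X$, so the second eigenvalue of $A$ is at most $6\varepsilon X$. Its top eigenvector $v$ then satisfies $\langle v,u\rangle^2\ge1-12\varepsilon$. Hence $\min_\pm\|v\pm u\|^2\le24\varepsilon=\eta^2$. ∎

*Proof of Theorem 1.6.* In the homogeneous setting, take a maximal set of vectors satisfying (4.1) whose pairwise distances, up to sign, exceed $2\eta$. Their success events are disjoint, so there are at most $1/\pi$ of them. With probability at least $0.999$, $O(\pi^{-2})$ independent runs hit them all. Every vector satisfying (4.1) is then within $3\eta$ of an output, up to sign. The total time is $q^{O(1)}d^{O(T)}e^{O(T/\varepsilon)}$.

For a general map $G$, put $\widetilde G(v_0,v)=v_0^{2k}G(v/v_0)$. Padding each $M_{ab}$ with the new basis vector represents $\widetilde G$ by a single matrix of norm at most $1$.

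A $\gamma$-regular zero $z$ with $\|z\|\le2$ gives the unit zero $u=\sigma(1,z)$, where $\sigma\ge5^{-1/2}$. Moreover,
$$\mathrm D\widetilde G(u)(w_0,w)=\sigma^{2k-1}\,\mathrm DG(z)(w-w_0z).$$
If $(w_0,w)\perp u$, then $\|w-w_0z\|\ge\|(w_0,w)\|$. So (4.1) holds with parameter $5^{-k}\gamma$.

The map $(v_0,v)\mapsto v/v_0$ is even and $O(1)$-Lipschitz near $u$. Running the homogeneous algorithm with accuracy a small multiple of $\eta$ completes the proof. ∎

## 5 Algorithm for List-Decodable Regression

We now prove Theorem 1.4. Set
$$\eta'=\frac{\delta\eta}{7C},\qquad\tau=\frac1{2^{17}C^4},\qquad\gamma=\frac{\alpha\tau}{16},\qquad\kappa=\frac{\gamma}{600C^3}.$$
The *scales* are the numbers $\rho=\eta'(\kappa^2/4)^i$ for $1\le i\le\lceil\kappa^{-4}\rceil$. Let $\zeta_0$ be the smallest value of $\kappa^2\rho$.

Fix a continuously differentiable function $\psi$, supported on $[-3,3]$, with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$ and $|\psi'|\le1$. Put $\psi_\rho(x)=\rho\,\psi(x/\rho)$.

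Lemma A.1 provides polynomials $p_\rho$ and an integer $K\ge4$ exceeding their degrees, with the following property. Whenever $\mathbb EY^j\le(6Cj)^j$ for all even $j\le K$,
$$\|p_\rho(Y)-\psi_\rho(Y)\|_{L_2}\le\kappa^2\rho,\qquad\|p_\rho'(Y)-\psi'_\rho(Y)\|_{L_2}\le\kappa. \tag{5.1}$$

Write $z_i=(x_i,y_i)$. Let $\mathcal K$ be the set of probability vectors $w$ on the sample that satisfy the following convex constraints for all $j\le K$:

- **(W1)** $\|v\|^j\big((2Cj)^j\|v\|^j-\sum_iw_i\langle x_i,v\rangle^j\big)$ is a sum of squares, if $j$ is even.
- **(W2)** $\sum_iw_iy_i^j\le(2Cj)^j$, if $j$ is even.
- **(W3)** $\big\|\sum_iw_i\langle z_i,\cdot\rangle^j\big\|_{\rm sp}\le4^KB$.

> **Algorithm 2 (List-decodable regression).**
>
> **Given:** A sample from $\mathrm{Lin}_D(\alpha,\ell^*)$.
>
> **Output:** Lists $L_0\supseteq L$.
>
> **Operation:**
> 1. Find $w\in\mathcal K$ maximizing $\sum_i\ln(nw_i+\tau)$.
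> 2. For every scale $\rho$, form $G_\rho(\ell)=\sum_iw_i\,p_\rho(\langle x_i,\ell\rangle-y_i)\,x_i$. List its $\gamma$-regular zeros of norm at most $2$ to accuracy $\eta'/2$. Let $L_0$ be the union of these lists.
> 3. Say that $\ell$ *fits* sample $i$ if $|\langle x_i,\ell\rangle-y_i|\le6C\eta'$. Start with $L$ empty. While some $\ell\in L_0$ fits at least $\alpha n/4$ samples not yet fitted by $L$, add it to $L$.

With probability at least $0.995$, the inliers have two properties, which we assume from now on.

First, their empirical moment tensors of $z$, up to order $K$, are within $\frac12$ of the population tensors in Frobenius norm. This follows from Chebyshev's inequality and $\mathbb E\|z\|^{2K}=O(d^K)$.

Second, their empirical slab probabilities are uniformly within $\alpha/100$ of the true ones, because slabs have VC dimension $O(d)$.

**Lemma 5.1.** $\mathcal K$ is nonempty, and the weights from Step 1 satisfy $\sum_{i\in\mathcal I}w_ix_ix_i^\top\succeq4\gamma I$.

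*Proof.* Let $w^*$ be uniform on $\mathcal I$. It satisfies (W1) by the certificate for $D$ and Lemma 3.1. It satisfies (W2) because $\|y\|_{L_j}\le Cj+1$. For (W3), the population form is
$$\sum_{i\le j}\binom ji\,m_i(v+v_0\ell^*)\,v_0^{j-i}\,\mathbb E\xi^{j-i}.$$
Its spectral size is at most $(1+\sqrt2)^jB$, and sampling adds at most $\frac12$. Hence $w^*\in\mathcal K$.

First-order optimality of $w$, in the direction of $w^*$, gives
$$\sum_i\frac{w_i^*}{nw_i+\tau}\le\sum_i\frac{w_i}{nw_i+\tau}\le1.$$
So at most a $2\tau$ fraction of the inliers have $w_i\le\tau/n$.

For a unit $v$, the inlier average of $\langle x,v\rangle^2$ is at least $\frac12$. By Cauchy–Schwarz, the exceptional inliers contribute at most $\sqrt{2\tau}\,(8C)^2=\frac14$ to this average. Therefore $\sum_{i\in\mathcal I}w_i\langle x_i,v\rangle^2\ge\alpha\tau/4=4\gamma$. ∎

**Lemma 5.2.** For some scale $\rho$, the map $G_\rho$ has a $\gamma$-regular zero within $\eta'/2$ of $\ell^*$.

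*Proof.* All expectations here use the weights $w$. By (W1) and Cauchy–Schwarz, every function $f$ of the sample satisfies
$$\|\mathbb E[fx]\|\le4C\|f\|_{L_2},\qquad\|\mathbb E[fxx^\top]\|\le64C^2\|f\|_{L_2}. \tag{5.2}$$
By (W1) and (W2), the bounds (5.1) apply to $Y=\langle x,\ell\rangle-y$ whenever $\|\ell\|\le2$.

Let $r=\langle x,\ell^*\rangle-y$. The intervals $(\kappa^2\rho,4\rho]$ are disjoint for different scales. Fix a scale at which $|r|$ lies in this interval with probability at most $\kappa^4$. Then $\|\psi_\rho(r)\|_{L_2}\le3\kappa^2\rho$. By (5.1) and (5.2),
$$\|G_\rho(\ell^*)\|\le16C\kappa^2\rho<2\gamma\kappa\rho. \tag{5.3}$$

Now let $\|\ell-\ell^*\|\le\kappa\rho$ and $Y=\langle x,\ell\rangle-y$. Chebyshev's inequality gives $\Pr[|Y-r|>\rho/2]\le64C^2\kappa^2$. So, outside an event of probability at most $65C^2\kappa^2$,
$$\psi'_\rho(Y)=\mathbf 1(|r|\le\kappa^2\rho).$$
By (5.1), $p'_\rho(Y)$ is within $18C\kappa$ of this indicator in $L_2$. The indicator equals $1$ on every inlier. Lemma 5.1 and (5.2) now give
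$$\mathrm DG_\rho(\ell)=\mathbb E[p_\rho'(Y)xx^\top]\succeq(4\gamma-1152C^3\kappa)I\succeq2\gamma I.$$

Finally, $G_\rho=\nabla F$ for $F(\ell)=\mathbb E\,\tilde p(\langle x,\ell\rangle-y)$, where $\tilde p'=p_\rho$. By (5.3) and the last display, $\langle G_\rho(\ell),\ell-\ell^*\rangle>0$ whenever $\|\ell-\ell^*\|=\kappa\rho$. So $F$ attains its minimum over this ball at an interior point, which is the required zero. ∎

*Proof of Theorem 1.4.* By (W3) and Lemma 3.1, $\|G_\rho\|_{\rm sp}=O(B)$. After rescaling, Theorem 1.6 implements Step 2 in the stated time. By Lemma 5.2, $L_0$ contains some $\ell_0$ within $\eta'$ of $\ell^*$. This proves item 1.

Step 3 adds at most $4/\alpha$ vectors. The inlier average of $\langle x,\ell_0-\ell^*\rangle^2$ is at most $5C^2\eta'^2$, so $\ell_0$ fits at least $\frac45$ of the inliers. When Step 3 stops, fewer than $\alpha n/4$ of these remain unfitted. Thus $L$ fits at least half of the inliers, and a single $\ell\in L$ fits at least an $\alpha/8$ fraction of them.

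On those inliers, $|\langle x_i,\ell-\ell^*\rangle|\le7C\eta'=\delta\eta$. If $\|\ell-\ell^*\|>\eta$, they all lie in a slab of half-width $\delta$. Under anti-concentration, such a slab contains at most an $\alpha/10+\alpha/100<\alpha/8$ fraction of the inliers. This proves item 2. ∎

**Remark 5.3 (Corrupted labels only).** Constraint (W1) was used only to bound true moments. Suppose that all $n$ covariates are drawn from $D$. We may then replace (W1) by $w_i\le1/(\alpha n)$, and $C$ by $C/\sqrt\alpha$. In this case the bounds $m_j(v)\le(Cj)^j\|v\|^j$ need only be true.

## 6 Distributions with Small Spectral Size

For a power series $f$ with homogeneous parts $f_j$, put $\|f\|_\theta=\sum_j\theta^j\|f_j\|_{\rm sp}$. This norm is submultiplicative. Our first lemma builds on the iterated Poincaré argument of [KS17].

**Lemma 6.1 (Poincaré distributions).** Suppose that $\|\mathbb EX\|\le\Lambda$ and $\operatorname{Var}F(X)\le\Lambda^2\,\mathbb E\|\nabla F(X)\|^2$ for all smooth $F$. Put $\varphi(v)=\mathbb Ee^{\langle X,v\rangle}$ and $\theta=1/(3\Lambda)$.

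1. $\|\varphi\|_\theta\le2$ and $\|1/\varphi\|_\theta\le2$.
2. Let $f$ be a random power series, possibly dependent on $X$, with $\|f\|_\theta\le1$ always. Then $\big\|\mathbb E[e^{\langle X,v\rangle}f(v)]\big\|_{\theta/2}\le10$.

*Proof.* Define symmetric tensors $A_j(x)$ by
$$e^{\langle x,v\rangle}/\varphi(v)=\sum_j\langle A_j(x),v^{\otimes j}\rangle.$$
Then $A_0=1$, and $\mathbb EA_j(X)=0$ for $j\ge1$. For a symmetric tensor $S$ with slices $S_i$, differentiation gives $\partial_i\langle A_j,S\rangle=\langle A_{j-1},S_i\rangle$. Induction with the Poincaré inequality yields
$$\mathbb E\langle A_j(X),S\rangle^2\le\Lambda^{2j}\|S\|_F^2. \tag{6.1}$$
By symmetrizing, this holds for every $S$.

Square the generating function and take expectations:
$$\varphi(2v)/\varphi(v)^2=1+\sum_{i,j\ge1}\big\langle v^{\otimes i},\mathbb E[A_iA_j^\top]\,v^{\otimes j}\big\rangle.$$
By (6.1), the sum has $\theta$-norm at most $\frac14$. Hence $\ln\varphi(2v)-2\ln\varphi(v)$ has norm at most $\ln\frac43\le\frac13$. Its degree-$j$ part is $2^j-2$ times that of $\ln\varphi$. The linear part of $\ln\varphi$ has norm at most $\frac13$. So $\|\ln\varphi\|_\theta\le\frac23$, and exponentiating proves item 1.

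For item 2, represent $f$ by random matrices with $\|M_{ab}\|\le\theta^{-a-b}$. Then
$$\mathbb E[e^{\langle X,v\rangle}f(v)]=\varphi(v)\sum_{j,a,b}\big\langle v^{\otimes(j+a)},\mathbb E[A_j\otimes M_{ab}]\,v^{\otimes b}\big\rangle.$$
By (6.1) and Cauchy–Schwarz, $\|\mathbb E[A_j\otimes M_{ab}]\|\le\Lambda^j\theta^{-a-b}$. The $\theta/2$-norm is therefore at most $2\sum_{j,a,b}6^{-j}2^{-a-b}\le10$. ∎

For subgaussian vectors we use a theorem of van Handel [vH25]. If $Y$ has mean $\mu$ and is subgaussian with parameter $C$, then $\mathbb EF(Y)\le\mathbb EF(X)$ for every convex $F$, where $X\sim\mathcal N(\mu,\Lambda^2I)$ and $\Lambda=O(C)$. The idea of coupling $Y$ to a Gaussian with log-concave conditional laws comes from [HST26].

**Lemma 6.2 (Subgaussian distributions).** In this setting, assume $\|\mu\|\le\Lambda$ and put $\theta=1/(3\Lambda)$. Every function $0\le h\le1$ satisfies $\|\mathbb E[h(Y)e^{\langle Y,v\rangle}]\|_{\theta/2}\le20$.

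*Proof.* Conditioning on a finite partition preserves convex domination. All moments converge as the partition is refined, and the claimed bound passes to such limits. So assume that $(Y,h)=(y_i,h_i)$ with probability $p_i>0$, for finitely many $i$.

For affine functions $f_i$, define
$$\Phi(f)=\mathbb E\ln\sum_ie^{f_i(X)}-\sum_ip_if_i(y_i).$$
Convex domination gives $\Phi\ge0$. Since $\Phi$ is smooth and bounded below, its gradient takes arbitrarily small values.

Draw an index $I$ with $\Pr[I=i\mid X]\propto e^{f_i(X)}$. The gradient of $\Phi$ consists of the quantities
$$\Pr[I=i]-p_i\qquad\text{and}\qquad\mathbb E[X\mathbf 1(I=i)]-p_iy_i.$$
It therefore suffices to prove the bound for $Y'=\mathbb E[X\mid I]$ with weights $h_I$.

Given $I$, the vector $X$ has a log-concave density relative to its Gaussian law. Its Poincaré constant is then at most $\Lambda^2$ [BL76]. Let $\varphi_I$ be the moment generating function of $X-Y'$ given $I$. We have
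$$\mathbb E[h_Ie^{\langle Y',v\rangle}]=\mathbb E\big[e^{\langle X,v\rangle}\,h_I/\varphi_I(v)\big].$$
Apply item 1 of Lemma 6.1 to $\varphi_I$, and item 2 to $X$. ∎

For log-concave distributions we need two further results. An isotropic log-concave distribution has Poincaré constant $O(\log d)$ [Kla23]. Also, $(c'j)^j\|v\|^j-m_j(v)$ is a sum of squares for every even $j$, with $c'$ absolute [Sto26].

*Proof of Corollary 1.5.* Write $m_j$ as $C$ times an average of forms $\mathbb E[h(X)\langle X,v\rangle^j]$, where $X$ is $C$-basic and $0\le h\le1$.

In the Poincaré and subgaussian cases, Lemmas 6.1 and 6.2 bound the spectral size of each form by $20\,j!\,O(C)^j$. Lemma 3.1 then supplies a sub-exponential certificate.

In the log-concave case, [Kla23] gives the same bound with $C$ replaced by $C\sqrt{\log d}$. The certificate follows from [Sto26] and an affine substitution, using that $2^j(a^j+b^j)-(a+b)^j$ is a sum of squares for even $j$. The weight $h$ does no harm, since $(1-h)\langle X,v\rangle^j$ is a square.

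Thus $D$ is $O(1)$-certifiably sub-exponential with $B=(\log d)^{O(K)}$. Anti-concentration gives $\mathbb E\,xx^\top\succeq0.9\,\delta^2I$. Multiply the sample by $2/\delta$ and apply Theorem 1.4. ∎

**Remark 6.3 (Further examples).** Theorem 1.4 also covers rank-one covariates $ab^\top$, for independent standard Gaussians $a,b$. By Wick's formula, $m_{2j}(V)$ is a sum of $((2j-1)!!)^2$ products of traces $\operatorname{tr}((V^\top V)^i)$. Each product is represented by a permutation matrix, so $\|m_j\|_{\rm sp}\le j!$. Bounds of the form $j!\,O(1)^j$ are preserved by bounded linear maps, by mixtures, and by adding an independent vector that satisfies such a bound.

## 7 Lower Bound on the Number of Regular Zeros

Our example consists of the subspace states familiar from quantum stabilizer codes.

*Proof of Theorem 1.7.* Index the coordinates by $\mathbb F_2^s$, where $d=2^s$. Let $U$ be the involution $(Uf)(a,b)=f(a,a+b)$ on $\mathbb R^d\otimes\mathbb R^d$. Define
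$$G(v)=\tfrac14\big((U-I)v^{\otimes2},\ \|v\|^2-1\big).$$
Then $\|G\|_{\rm sp}\le1$.

For a subspace $V\subseteq\mathbb F_2^s$, the vector $u=\mathbf 1_V/\sqrt{|V|}$ is a zero of $G$. There are at least $2^{\lfloor s^2/4\rfloor}$ subspaces. Two distinct ones give vectors with inner product at most $1/\sqrt2$, and hence distance more than $\frac34$.

It remains to check regularity. Let $\Pi_1$ average over translations by $V$, and let $\Pi_2$ restrict to the coordinates in $V$. These projections commute, and their product is $uu^\top$. For $w\perp u$, put $f=u\otimes w+w\otimes u$. Expanding gives
$$\langle f,Uf\rangle=\|\Pi_1w\|^2+\|\Pi_2w\|^2+2\langle u,w\rangle^2\le\|w\|^2.$$
Since $\|f\|^2=2\|w\|^2$, we obtain $\|(U-I)f\|^2\ge2\|w\|^2$. Therefore
$$\|\mathrm DG(u)(w+au)\|^2\ge\tfrac1{16}\big(2\|w\|^2+4a^2\big),$$
and $u$ is $\frac14$-regular. ∎

## A Polynomial Approximation for the Score Function

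**Lemma A.1.** Let $\psi$ be continuously differentiable and compactly supported, and let $A\ge1$ and $\varepsilon>0$. There are a polynomial $p$ and an integer $K$ with the following property. If $\mathbb EY^j\le(Aj)^j$ for all even $j\le K$, then both $\|p(Y)-\psi(Y)\|_{L_2}$ and $\|p'(Y)-\psi'(Y)\|_{L_2}$ are at most $\varepsilon$.

*Proof.* Put $a=1/(4eA)$. By the solution of Bernstein's approximation problem (see [Lub07]), polynomials approximate every continuous compactly supported function uniformly with respect to the weight $e^{-a|x|}$.

Choose $p$ with $p(0)=\psi(0)$ and $|p'-\psi'|\le(a\varepsilon/3)e^{a|x|}$. Integrating gives $|p-\psi|\le(\varepsilon/3)e^{a|x|}$. Both squared errors are therefore at most $\frac29\varepsilon^2\cosh(2ax)$.

Let $c_K$ be the degree-$K$ Taylor polynomial of $\cosh$. For large $K$, both squared errors are at most $\frac49\varepsilon^2c_K(2ax)$. Outside a fixed compact set, this holds because the errors grow polynomially and the coefficients of $c_K$ are nonnegative. On that set, it holds by uniform convergence.

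Finally, $\mathbb E\,c_K(2aY)\le\sum_{j\text{ even}}(2eaA)^j\le2$. ∎
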